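\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{trace}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On the Implicit Bias of SGD Without Replacement:\\ A Short Proof by Swapping Two Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ben} found that an epoch of SGD without replacement differs on average from gradient descent, and from SGD with replacement, by preconditioned steps on regularizers built from the covariance of the gradients. The result covers learning rates as large as the inverse of the curvature.

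We give a short proof. It swaps two data points of the epoch and follows the resulting perturbation, which removes the combinatorial expansion used in the original. It needs no commutativity and gives an explicit, dimension-free error bound. Making the original statement precise requires two corrections, and we show by example that both are necessary.
\end{abstract}

\section{Introduction}

\subsection{The Problem and Its Background}

This article gives a short proof of the main theorem of \citet{ben}, which describes the mean of one epoch of Stochastic Gradient Descent (SGD) without replacement.

Let $L(\vartheta,B)$ be the average of losses $L(\vartheta,z)$ over a subset $B$ of a dataset $D$ of $n$ points. From a fixed $\theta(0)=\theta\in\R^d$, take $k$ steps
\[
\theta(t)=\theta(t-1)-\eta\,\nabla L\big(\theta(t-1),B_t\big).
\]
Gradient descent (GD) uses $B_t=D$. SGD with replacement uses independent uniform batches of size $b$. SGD without replacement uses consecutive blocks of size $b$ from a uniformly random ordering of $D$.

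Theorem 3 of \citet{ben} assumes $\eta k\nabla L(\cdot)\ll1$. It states that the mean of the third algorithm differs from that of the other two by
\begin{equation}\label{eq:source}
-\frac{\eta}{b-1}\sum_{i=0}^{k-2}A_i\nabla\Reg_i,
\qquad
\Reg_i=\E_{z\in D}\|\nabla L(z)-\nabla L\|_{S_i}^2+\nabla L^\top\mathcal S_i\nabla L,
\end{equation}
up to a multiplicative error $\eta^a k\nabla L+1/n$ with $a\ge1$. The $A_i$ are mean products of batch Hessians. The weights $S_i,\mathcal S_i$ are built from the Hessian and its covariance over the data. A new proof has to keep two features of this result.
\begin{itemize}
\item \textbf{General losses.} No convexity, model or data distribution is assumed.
\item \textbf{Large curvature.} The product $\eta\nabla^2L$ may be of order one, so a truncated expansion in $\eta$ does not suffice.
\end{itemize}

\subsection{Informal Overview of the Results}

Write $P=I-\eta\nabla^2L$. We obtain \eqref{eq:source} by regrouping the following formula.

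\begin{theorem}[Informal version of Theorem \ref{thm:trace}]
At a stationary point, sampling without replacement shifts the mean endpoint by
\[
-\frac{\eta^2}{2(n-1)}\sum_{1\le s<t\le k}P^{k-t}\,\nabla\,\tr\big(P^{t-s-1}\,\Cov_{z\in D}(\nabla L(z))\big).
\]
At other points there is one more term, linear in $\nabla L$ and in the covariance of the Hessians.
\end{theorem}

\begin{mdframed}
The bias of step $t$ is determined exactly by what happens when one of its points is swapped with a point from an earlier step $s$. The swap moves the iterate by a difference of two gradients. This displacement travels from step $s$ to step $t$, where it is multiplied by the difference of the two Hessians. Averaging over the two points gives the gradient of a weighted trace of the covariance.
\end{mdframed}

Read literally, the original statement fails in two respects. First, the error must be measured against the a priori size of the step rather than its actual value, and its constants must depend on the spread of the Hessians. Second, at non-stationary points with singular Hessian, \eqref{eq:source} can miss a component in the kernel. Theorem \ref{thm:main} is the original statement with these two corrections.

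\subsection{Outline}

We review earlier work in \S\ref{sec:previous} and state the theorems in \S\ref{sec:results}. The formula behind them is in \S\ref{sec:nature}, and their limitations are in \S\ref{sec:conclusions}. Appendices \ref{app:lemmas}--\ref{app:thm} contain the whole proof, which uses no cited result. Appendix \ref{app:examples} contains the counterexamples.

\section{Previous Work and Challenges}\label{sec:previous}

\paragraph{The original argument.}
\citet{ben} linearizes the epoch and expands it into products of Hessians. An induction expresses the mean of each product as a sum over groupings of its factors. The groupings into pairs are kept, converted to covariances and resummed. Parts of this calculation are written for commuting factors only. The remainder needs a second expansion, and its size is assessed in part heuristically. The theorem and the regularizers are due to that paper, and we know of no other proof.

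\paragraph{Special cases.}
The term of order $\eta^2$ appears in \citet{gop}, \citet{roberts} and \citet{smith}; see \citet{cs} for momentum. It describes the epoch when $\eta k\nabla^2L$ is small. For least squares, \citet{lok} encode the dynamics in a noncommutative polynomial. For quadratic losses with a common minimizer and $b=1$, \citet{xliu} treats all orders by a sieve over permutation cycles and Wick's formula. For general losses that paper stops at order $\eta^2$.

\paragraph{Swapping two points.}
Our tools are known. \citet{njn} used exchangeable pairs to bound the bias of sampling without replacement. Lemma \ref{lem:swap} is a symmetrized mini-batch form of the identity in \citet[Lemma 2 and the proof of Lemma 1]{skm}. Bounding the effect of one replaced point is the stability argument of \citet{hrs}, used for reshuffling with large steps by \citet{zliu} and \citet{cz}. Our variance bound uses the permutation martingale of \citet{maurey}. The cited analyses of SGD use a swap to obtain upper bounds. Our contribution is to keep its leading term, which turns out to be the regularizer, and to control the rest with the same swap.

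\section{The Implicit Bias of SGD Without Replacement}\label{sec:results}

\subsection{Notations and Setting}

Let $k\ge2$, $kb\le n$ and $c=\eta k$. A \emph{batch} is a subset of $D$ of size $b$. For any function $f$ on $D$, $f(B)$ is its average over $B$. An omitted parameter is $\theta$, and an omitted set is $D$. Norms are Euclidean or operator norms.

We write $\theta^{SGD}(t)$ for SGD without replacement. This includes Shuffle Once, whose batches within an epoch have the same law. From now on $\theta(t)$ denotes either GD or SGD with replacement.

Put $P_B=I-\eta\nabla^2L(B)$, $P=P_D$, and
\[
G=\max_z\|\nabla L(z)\|,\qquad
\sigma=\max_{z,w}\|\nabla^2L(z)-\nabla^2L(w)\|,\qquad
\beta=1+c\sigma .
\]
Let $\alpha\ge0$ be the least number such that $\|P_B\|\le1+\alpha/k$ for every batch. By averaging, $P$ obeys the same bound. \emph{Constants in $O(\cdot)$ depend only on $\alpha$.}

Thus the batch Hessians have spectrum in $[-\alpha/c,\ 2/\eta+\alpha/c]$. This is the range in the original error analysis \citep[Appendices G and H]{ben}, whose constants also depend on $\alpha$. If only the full Hessian is known to lie in such a range, with parameter $\alpha_0$, then $\alpha\le\alpha_0+c\sigma$.

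Let $\mathcal U$ be the closed ball of radius $r=e^{\alpha+1}cG$ around $\theta$. We assume that
\begin{equation}\label{eq:hyp}
\text{each }\nabla^2L(\cdot,z)\text{ is $\rho$-Lipschitz on }\mathcal U,
\qquad\text{and}\qquad
\varepsilon:=c\rho r\le1 .
\end{equation}
These are the original hypotheses in quantitative form: three derivatives, and $cG$ small. The two error terms will be
\[
\delta_1=\frac{\beta^2\rho\,c^3G^2}{kb},
\qquad
\delta_2=\frac{\beta^3\sigma\,c^2G}{n^2}.
\]

Finally, for a symmetric matrix $S$, let $\|v\|_S^2=v^\top Sv$ and
\begin{align*}
V_S(\vartheta)&=\E_{z\in D}\|\nabla L(\vartheta,z)-\nabla L(\vartheta)\|_S^2
=\tr\big(S\,\Cov_{z\in D}(\nabla L(\vartheta,z))\big),\\
\Gamma(S)&=\E_{z\in D}\big[(\nabla^2L(z)-\nabla^2L)\,S\,(\nabla^2L(z)-\nabla^2L)\big].
\end{align*}
The Hessian variance used in the original is $H=\frac{c^2}{2n}\Gamma(I)$. All weights are evaluated at $\theta$ and held fixed under differentiation. The original likewise assigns their derivatives to the error.

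\subsection{The Weighted Trace}

Define the symmetric matrix
\[
W=\frac{\eta^3}{n-1}\sum_{\substack{i,j,l\ge0\\ i+j+l\le k-3}}P^i\,\Gamma(P^j)\,P^l .
\]

\begin{theorem}\label{thm:trace}
Under \eqref{eq:hyp},
\begin{equation}\label{eq:trace}
\E\theta^{SGD}(k)-\E\theta(k)
=-\frac{\eta^2}{2(n-1)}\sum_{1\le s<t\le k}P^{k-t}\,\nabla V_{P^{t-s-1}}
+W\nabla L+O(\delta_1+\delta_2).
\end{equation}
\end{theorem}

Take an orthonormal eigenbasis of $\nabla^2L$, with eigenvalues $\lambda_i$. The $i$-th coordinate of the first term is $-\frac{c}{n-1}\partial_iV_{S^{(i)}}$, where $S^{(i)}$ is diagonal and
\[
S^{(i)}_{jj}=\frac{\eta^2}{2c}\sum_{p+q\le k-2}(1-\eta\lambda_i)^p(1-\eta\lambda_j)^q .
\]
This is the form of Theorem 2 of \citet{ben}. When $\lambda_i=\lambda_j=0$ the weight is $\eta(k-1)/4$, in agreement with \citet{smith}.

\subsection{The Main Theorem}

Let $A_0=I$ and
\[
A_i=\E\big[(-\eta\nabla^2L(B_i))\cdots(-\eta\nabla^2L(B_1))\big],
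\qquad
S_i=\frac{\eta^2}{2c}\sum_{j=0}^{k-i-2}\binom{k}{i+j+2}A_j,
\]
with batches drawn without replacement. As in the original proof, $A_i$ is indexed by its number of factors. It is symmetric, because reversing the batches preserves their law. Let $N$ be the pseudo-inverse of $\nabla^2L$, and $\Pi$ the orthogonal projection onto its kernel. Set
\[
\mathcal S_0=-\frac{n-1}{2c}(NW+WN),\qquad
\mathcal S_1=-\frac{n-1}{2c\eta}\,NWN,\qquad
\mathcal S_i=0\quad(i\ge2).
\]

\begin{theorem}\label{thm:main}
Let $\Reg_i(\vartheta)=V_{S_i}(\vartheta)+\nabla L(\vartheta)^\top\mathcal S_i\nabla L(\vartheta)$. Under \eqref{eq:hyp},
\[
\E\theta^{SGD}(k)-\E\theta(k)
=-\frac{c}{n-1}\sum_{i=0}^{k-2}A_i\nabla\Reg_i+\Pi W\nabla L+O(\delta_1+\delta_2).
\]
The same holds with $(-\eta\nabla^2L)^j$ in place of each $A_j$, in the preconditioners, in the $S_i$, or in both.
\end{theorem}

We now match this statement with \eqref{eq:source}.

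\paragraph{The multiplicative error.}
The explicit terms in \eqref{eq:trace} are $O(\Sigma)$, where $\Sigma=\beta\sigma c^2G/n$. For an epoch, $kb=n$, and for $\sigma>0$,
\[
\delta_1+\delta_2=\Sigma\cdot\Big(\frac{\beta\rho}{\sigma}\cdot\eta kG+\beta^2\cdot\frac1n\Big).
\]
This is the error $\eta k\nabla L+1/n$, with its coefficients displayed. The dimension does not enter, and the size of $\nabla^2L$ enters only through $\alpha$. For part of an epoch, the first term gains a factor $n/(kb)$, which Example \ref{ex:cubic} shows to be necessary.

\paragraph{The learning rate.}
For $b\ge2$, multiplying all $S_i$ and $\mathcal S_i$ by $k(b-1)/(n-1)$ turns the prefactor into $\eta/(b-1)$. For an epoch this scalar is $1+O(1/b)$. Our normalization also covers $b=1$.

\paragraph{The matrices.}
By the last sentence of the theorem, $A_i$ and $S_i$ can be taken to be polynomials in $\nabla^2L$. The polynomial for $S_i$ is the one in \citet[Appendix E]{ben}. The $\mathcal S_i$, described there only approximately, are linear in the covariance of the Hessians. When the Hessians commute, $\Gamma(P^j)=\frac{2n}{c^2}HP^j$, so each $\mathcal S_i$ is $H$ times a function of $\nabla^2L$.

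\paragraph{The kernel term.}
The term $\Pi W\nabla L$ vanishes at stationary points and whenever $\nabla^2L$ is invertible. It also vanishes if all $\nabla^2L(z)$ are positive semidefinite, since then $\Pi\nabla^2L(z)=0$. Example \ref{ex:kernel} shows that it cannot be dropped in general.

\section{The Nature of the Drift}\label{sec:nature}

Let $z_1,\dots,z_n$ be the random ordering, so that $B_t=\{z_{(t-1)b+1},\dots,z_{tb}\}$. In any term indexed by $s<t$, we write $z=z_{sb}$, $w=z_{tb}$, and
\[
\psi(\vartheta)=\nabla L(\vartheta,w)-\nabla L(\vartheta,z),\qquad
K=\nabla\psi(\theta),\qquad
J_{s,t}=P_{B_{t-1}}\cdots P_{B_{s+1}} .
\]
An empty product is $I$.

\begin{proposition}\label{prop:swap}
Under \eqref{eq:hyp},
\[
\E\theta^{SGD}(k)-\E\theta(k)
=-\frac{\eta^2}{2n}\sum_{1\le s<t\le k}P^{k-t}\,
\E\Big[K\,J_{s,t}\,\psi\big(\theta^{SGD}(s-1)\big)\Big]+O(\delta_1).
\]
For quadratic losses the identity is exact, for every $\eta$ and every $H$.
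\end{proposition}

Theorem \ref{thm:trace} follows by replacing $J_{s,t}$ and $\theta^{SGD}(s-1)$ with their full-batch versions. The two parts of the regularizer therefore have one source. The value $\psi(\theta)$ gives the weighted trace, and the change of $\psi$ along the GD path gives $W\nabla L$.

\section{Conclusions and Limitations}\label{sec:conclusions}

One swap gives the drift, the variance bound that controls the nonlinear remainder, and the estimate for mean products of Hessians. It replaces the induction over groupings, the conversion to covariances, and the separate expansion of the remainder.

The result is local, as the original is. It treats $\theta$ as fixed, so it does not describe later epochs of Shuffle Once, where $\theta$ depends on the ordering.

The bound in Theorem \ref{thm:main} is informative when $\alpha$ is bounded and $c^2\sigma^2\ll n$. We do not prove the closed-form approximations for large $H$ that accompany the original theorem. Example \ref{ex:H} shows that when $H$ is of order one, no choice of weights makes \eqref{eq:source} accurate in general. For quadratic losses, Proposition \ref{prop:swap} remains exact in that regime.

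\appendix

\section{Expectations Without Replacement}\label{app:lemmas}

\begin{lemma}[The swap identity]\label{lem:swap}
Let $X$ be a function of $B_1,\dots,B_{t-1}$, and let $f(x,\cdot)$ be vector-valued functions on $D$. For $s<t$, put $\Delta f(x)=f(x,w)-f(x,z)$, and let $X'$ be the value of $X$ after $z=z_{sb}$ and $w=z_{tb}$ are swapped. Then
\[
\E\big[f(X,B_t)-f(X,D)\big]=\frac{b}{2n}\sum_{s<t}\E\big[\Delta f(X)-\Delta f(X')\big].
\]
\end{lemma}

\begin{proof}
By symmetry within $B_t$, the left side is $\frac1n\sum_{p=1}^n\E[f(X,w)-f(X,z_p)]$. Swapping positions $p$ and $tb$ preserves the law of the ordering. If $p>(t-1)b$, it also preserves $X$, so the $p$-th term vanishes. Each of the $b$ positions of an earlier batch $B_s$ contributes $\E\Delta f(X)$, and the swap shows that this equals $-\E\Delta f(X')$. Average the two expressions.
\end{proof}

\begin{lemma}[Mean of a product]\label{lem:prod}
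Let $M_1,\dots,M_m$ be matrix-valued functions on $D$, of compatible shapes. Suppose that $\|M_t(B)\|\le1$ for all batches and that $\|M_t(z)-M_t(w)\|\le\omega_t$ for all $z,w\in D$. Put $\omega=\sum_t\omega_t$. If $B_1,\dots,B_m$ are drawn without replacement from a set $D'\subseteq D$ that omits at most two points, then
\[
\big\|\E[M_m(B_m)\cdots M_1(B_1)]-M_m(D)\cdots M_1(D)\big\|\le\frac{\omega^2+2\omega}{n}.
\]
\end{lemma}

\begin{proof}
Let $X_t=M_t(B_t)\cdots M_1(B_1)$. A swap between $B_s$ and $B_t$ changes one factor of $X_{t-1}$, by at most $\omega_s/b$. Apply Lemma \ref{lem:swap} on $D'$ with $f(x,\cdot)=M_t(\cdot)x$. Since $\|M_t(D')-M_t(D)\|\le2\omega_t/n$, we get
\[
\|\E X_t-M_t(D)\,\E X_{t-1}\|\le\frac{1}{2|D'|}\sum_{s<t}\omega_s\omega_t+\frac{2\omega_t}{n}.
\]
As $\|M_t(D)\|\le1$, the total error is at most the sum of these bounds over $t$. Conclude with $\sum_{s<t}\omega_s\omega_t\le\omega^2/2$ and $|D'|\ge n/3$.
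\end{proof}

\section{Proof of Proposition \ref{prop:swap}}\label{app:prop}

Translate so that $\theta=0$, and let $T_B(x)=x-\eta\nabla L(x,B)$. Write $x_t=T_{B_t}(x_{t-1})$ for SGD and $y_t=T_D(y_{t-1})$ for GD, with $x_0=y_0=0$.

\subsection{(Step 1) Replacing One Point}

In this step the batches are arbitrary. Let $B$ be a batch or $D$, and let $x,x'\in\mathcal U$. Integrating the Hessian along the segment between them gives
\begin{equation}\label{eq:lin}
T_B(x)-T_B(x')=(P_B+R)(x-x'),\qquad\|R\|\le\eta\rho r=\varepsilon/k .
\end{equation}
Take $x'=0$. By induction, $\|x_t\|\le t\eta G\,(1+\frac{\alpha+1}{k})^t\le r$, and likewise for $y_t$. So all iterates lie in $\mathcal U$.

A product of at most $k$ matrices $P_B+R$ has norm $O(1)$. Deleting the $R$'s one at a time changes it by $O(\varepsilon)$ in total. Unrolling \eqref{eq:lin} with $x'=0$ therefore gives
\begin{equation}\label{eq:path}
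x_{s-1}=-\eta\sum_{u<s}J_{u,s}\nabla L(B_u)+O(\varepsilon cG).
\end{equation}
For any two points $z,w$ we have $\|\psi(0)\|\le2G$ and $\|K\|\le\sigma\le\beta/c$. On $\mathcal U$,
\begin{equation}\label{eq:psi}
\nabla\psi(x)=K+O(\varepsilon/c),
\qquad
\psi(x)=\psi(0)+Kx+O(\varepsilon G)=O(\beta G).
\end{equation}
Now replace a point $z\in B_s$ by a point $w\notin B_s$, and call the new iterates $x'_t$. Then $x_s-x_s'=\frac\eta b\psi(x_{s-1})$. By \eqref{eq:lin}, for $s<t\le k+1$,
\begin{equation}\label{eq:replace}
x_{t-1}-x'_{t-1}=\frac\eta b\big(J_{s,t}+O(\varepsilon)\big)\psi(x_{s-1})=O(\eta\beta G/b).
\end{equation}

\subsection{(Step 2) The Mean Trajectory}

Reveal $z_1,\dots,z_{kb}$ one at a time. Swapping two candidates for the next point matches their continuations bijectively, and it amounts to at most two replacements. By \eqref{eq:replace}, each increment of the martingale $\E[x_t\mid z_1,\dots,z_p]$ is $O(\eta\beta G/b)$. The increments are orthogonal, so
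\[
\E\|x_t-\E x_t\|^2=O\big(\beta^2c^2G^2/(kb)\big).
\]
The same argument applies to independent batches, each drawn from its own ordering.

The Jacobian of $T_D$ is $\eta\rho$-Lipschitz on $\mathcal U$. Taylor's formula at the mean thus gives $\E T_D(x_{t-1})=T_D(\E x_{t-1})+O(\delta_1/k)$. Let $d_t=\E[T_{B_t}(x_{t-1})-T_D(x_{t-1})]$ be the bias of step $t$. Then
\[
\E x_t-y_t=T_D(\E x_{t-1})-T_D(y_{t-1})+d_t+O(\delta_1/k).
\]
Unrolling with \eqref{eq:lin},
\begin{equation}\label{eq:mean}
\E x_k-y_k=\sum_{t=1}^k\big(P^{k-t}+O(\varepsilon)\big)d_t+O(\delta_1).
\end{equation}
For independent batches $d_t=0$, so the mean of SGD with replacement is $y_k+O(\delta_1)$. It remains to compare SGD without replacement with GD.

\subsection{(Step 3) The Bias of One Step}

Apply Lemma \ref{lem:swap} with $X=x_{t-1}$ and $f=\nabla L$, so that $\Delta f=\psi$. By \eqref{eq:psi} and \eqref{eq:replace},
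\[
d_t=-\frac{\eta b}{2n}\sum_{s<t}\E\big[\psi(x_{t-1})-\psi(x'_{t-1})\big]
=-\frac{\eta^2}{2n}\sum_{s<t}\Big(\E\big[KJ_{s,t}\psi(x_{s-1})\big]+O(\varepsilon\beta^2G/c)\Big).
\]
Insert this in \eqref{eq:mean}. Each summand in the last sum is $O(\beta^2G/c)$, and there are fewer than $k^2$ pairs $s<t$. All terms containing $\varepsilon$ therefore total $O(\varepsilon\beta^2cG/n)=O(\delta_1)$. This proves the formula. For quadratic losses we may take $\rho=0$, so $\delta_1=0$. \qed

\section{Proof of Theorems \ref{thm:trace} and \ref{thm:main}}\label{app:thm}

\subsection{(Step 4) Taking the Expectation}

By \eqref{eq:path} and \eqref{eq:psi},
\[
J_{s,t}\psi(x_{s-1})=J_{s,t}\psi(0)-\eta\sum_{u<s}J_{s,t}KJ_{u,s}\nabla L(B_u)+O(\varepsilon\beta G).
\]
Condition on $z$ and $w$, which fixes $K$ and $\psi(0)$. The remaining factors involve neither $B_s$ nor $B_t$, and their batches are drawn without replacement from $D\setminus\{z,w\}$.

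We apply Lemma \ref{lem:prod} to $J_{s,t}$ and to $J_{s,t}KJ_{u,s}\nabla L(B_u)$. To do so, divide $P_B$, $K$ and $\nabla L(B)$ by $1+\alpha/k$, $\sigma$ and $G$ respectively, and merge $K$ with the factor on its right. (If $\sigma G=0$, the second product is zero.) Then $\omega\le c\sigma+2\le2\beta$, and we obtain
\[
\E\big[J_{s,t}\psi(x_{s-1})\,\big|\,z,w\big]
=P^{t-s-1}\Big(\psi(0)-\eta K\sum_{u<s}P^{s-u-1}\nabla L\Big)+O\Big(\varepsilon\beta G+\frac{\beta^3G}{n}\Big).
\]
The pair $(z,w)$ is uniform over ordered pairs of distinct points. So the mean of a product of two differences is $\frac{2n}{n-1}$ times the corresponding covariance. For symmetric $S$, this gives
\[
\E[KS\psi(0)]=\frac{n}{n-1}\nabla V_S,
\qquad
\E[KSK]=\frac{2n}{n-1}\Gamma(S).
\]
Substitute into Proposition \ref{prop:swap}. The terms with $\psi(0)$ give the sum in \eqref{eq:trace}. The sum over $u<s<t$ gives $W\nabla L$, with $(i,j,l)=(k-t,\,t-s-1,\,s-u-1)$. The remainder is multiplied by $O(\sigma c^2/n)$ and becomes $O(\delta_1+\delta_2)$. This proves Theorem \ref{thm:trace}. \qed

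\subsection{(Step 5) Reorganizing the Terms}

By exchangeability of the batches and Lemma \ref{lem:prod}, for $m\le k$,
\[
\sum_i\binom miA_i=\E[P_{B_m}\cdots P_{B_1}]=P^m+O(\beta^2/n).
\]
The vector $\nabla V_S$ is linear in $S$ and has norm at most $4\sigma G\|S\|$. So we may replace both powers of $P$ in the first term of \eqref{eq:trace} by such sums, at a cost of $O(\delta_2)$. With $(-\eta\nabla^2L)^i$ in place of $A_i$, either replacement is exact. Next,
\[
\sum_{1\le s<t\le k}\binom{k-t}{i}\binom{t-s-1}{j}=\binom{k}{i+j+2}.
\]
Indeed, the left side counts the subsets of $\{1,\dots,k\}$ of size $i+j+2$ by their smallest element $s$ and their $(j+2)$-th smallest element $t$. Hence the first term of \eqref{eq:trace} becomes $-\frac{c}{n-1}\sum_iA_i\nabla V_{S_i}$.

For the second term, use $\nabla(\nabla L^\top\mathcal S_i\nabla L)=2\nabla^2L\,\mathcal S_i\nabla L$, $A_1=-\eta\nabla^2L$ and $(\nabla^2L)^2N=\nabla^2L$:
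\[
-\frac{c}{n-1}\sum_iA_i\nabla\big(\nabla L^\top\mathcal S_i\nabla L\big)
=\big[\nabla^2L\,(NW+WN)-(\nabla^2L)^2NWN\big]\nabla L
=(I-\Pi)W\nabla L .
\]
For $k=2$ both sides are zero, since $W=0$. Adding $\Pi W\nabla L$ proves Theorem \ref{thm:main}. \qed

\section{Why the Corrections Are Needed}\label{app:examples}

These examples are not used in the proof. In each, $\theta=0$, the listed losses occur equally often in $D$, and the comparison is with GD.

\begin{example}[The meaning of the error]\label{ex:H}
Let $d=2$, $k=4$, $n=4b$ and $\lambda,G>0$. Take two types of losses,
\[
\pm\big(\tfrac\lambda2\vartheta_1^2+G\vartheta_2\big)
\qquad\text{and}\qquad
\pm\lambda\vartheta_1\vartheta_2 .
\]
Their gradients at $0$ are $\pm Ge_2$ and $0$. Their Hessians are $\pm\lambda X$ and $\pm\lambda Y$, where $X=e_1e_1^\top$ and $Y=e_1e_2^\top+e_2e_1^\top$. Since $L\equiv0$, GD stays at $0$. Expanding the four steps of SGD,
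\[
\E\theta^{SGD}(4)=\sum_{m=1}^4\binom4m(-\eta)^m\,\E\big[\nabla^2L(z_m)\cdots\nabla^2L(z_2)\nabla L(z_1)\big].
\]
By sign symmetry, a pattern of types contributes only if it uses each type an even number of times. The only such pattern with a nonzero product is $YXYe_2=e_2$. Within one type, the products of signs over ordered pairs of distinct points sum to $-n/2$. Hence
\[
\E\theta^{SGD}(4)=\frac{\eta^4\lambda^3G\,(n/2)^2}{n(n-1)(n-2)(n-3)}\;e_2 .
\]

The same symmetry makes every $A_i$ diagonal, and $\nabla V_S=\lambda G\,XSe_2$ is a multiple of $e_1$. So \eqref{eq:source} is orthogonal to the true drift for \emph{every} choice of weights. The error is therefore at least as large as both the predicted step and the true drift.

Here $\sigma=2\lambda$ and $\|H\|=c^2\sigma^2/(8n)$, so the error is at least $2^{-10}\|H\|\cdot\sigma c^2G/n$. Even relative to the scale $\sigma c^2G/n$ of the weighted trace term, it is small only if $H$ is small. This holds however small $G$ is.
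\end{example}

\begin{example}[The kernel term]\label{ex:kernel}
Let $d=1$ and $k=3$, with losses $G\vartheta\pm\frac\lambda2\vartheta^2$. Then $A_1=0$ and $A_2=-\eta^2\lambda^2/(n-1)$. SGD has mean $-\eta G(3+A_2)$, while GD ends at $-3\eta G$. The difference is $\eta^3\lambda^2G/(n-1)$, which equals $\Pi W\nabla L$. On the other hand, $V_S(\vartheta)=S\lambda^2\vartheta^2$ and $\nabla L$ is constant. So \eqref{eq:source} vanishes at $0$ for every choice of weights.
\end{example}

\begin{example}[The nonlinear error]\label{ex:cubic}
Let $d=1$ and $k=2$, with losses $\pm G\vartheta+\frac\rho6\vartheta^3$. Then $\sigma=0$, the predicted step vanishes, and GD stays at $0$. However,
\[
\E\theta^{SGD}(2)=-\frac{\eta\rho}{2}\,\E\big[\theta^{SGD}(1)^2\big]
=-\frac{\eta^3\rho G^2}{2b}\cdot\frac{n-b}{n-1},
\]
which is of order $\delta_1$ for every even $n\ge2b$.
\end{example}

\end{document}
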